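# Best-Effort Decoding Cannot Exceed the Linear MMSE User Capacity in Large Bits-per-Joule CDMA Games with Noisy Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much traffic non-linear multi-user receivers can carry when each mobile maximizes its own number of bits per joule. The setting is uplink CDMA with Gaussian spreading of length $N\to\infty$, fixed user rates, and bounded load, nominal powers and number of paths. Received powers have independent log-normal errors whose log-standard deviation lies between $N^{-c}$ and $1$, for some $c<1/4$. A receiver is *best-effort* if it cancels what it decodes and does not stop while a further user is decodable. Repeated successive cancellation and optimum joint decoding are examples. For every such receiver and every Nash or correlated equilibrium, we prove that the mean carried load is asymptotically at most the user capacity of the *linear* MMSE filter. For flat fading, slowly vanishing errors and low rates, the largest equilibrium spectral efficiency is $\mathrm{SNR}/(1+\mathrm{SNR})$ nats per chip, against $\log(1+\mathrm{SNR})$ for cooperating users. For flat fading, slowly vanishing errors, equal rates and a large enough power cap, we also find the common limit of all Nash equilibria with non-vanishing throughput. In that setting, a receiver that commits to discarding some decoded packets supports any load.

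## I. Introduction

Multi-user decoding removes the interference limit of the uplink. With target signal to interference plus noise ratio (SINR) $\beta$, the linear MMSE filter serves fewer than $1+1/\beta$ users per chip [2]. Successive interference cancellation (SIC) and joint decoding serve any number, provided that the powers are suitably allocated.

In a decentralized system, the mobiles choose these powers themselves. Bonneau, Debbah, Altman and Hjørungnes [1] studied the resulting game by combining random matrix theory with non-atomic games. They proposed equilibrium allocations for the optimum filter and for SIC, and observed that the latter have no load limit. Their SIC receiver follows an order fixed by the channel energies or by an arbitrator, and cancellation is assumed perfect.

This raises the question of whether selfish users gain from a better decoder as such. We consider base stations that cancel only what they have decoded, and that deliver all of it. Each mobile is then tempted to lower its power and let itself be decoded after the others.

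We prove that, under the assumptions of Sec. IV, this temptation removes the whole gain in user capacity. The power control errors must not vanish faster than $N^{-c}$ for some $c<1/4$. Then, in any equilibrium, the probabilities $p_k$ of being decoded satisfy
$$\frac1N\sum_k p_k\,\frac{\beta_k}{1+\beta_k}\le 1+o(1),$$
where $\beta_k$ is the target SINR of user $k$. This is the effective bandwidth constraint of the linear MMSE filter. It holds for the optimum decoder, for frequency selective channels, and for any arbitrator.

The argument has two parts. In equilibrium, a user who saves one percent of its power must lose at least one percent of its delivered packets. The throughput is therefore at most the density of decoded users at the decoding threshold. The capacity region of the multiple access channel, in turn, limits this density to one unit of effective bandwidth per dimension. The difficulty is that one user can change the fate of a positive fraction of the others, so the non-atomic approximation cannot be taken for granted. We use estimates that hold simultaneously for all decisions of the receiver.

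Sec. II discusses earlier work and Sec. III lists the tools. The model is in Sec. IV, the uniform estimates in Sec. V, and the game in Sec. VI. Sec. VII gives the throughput bounds. Sec. VIII computes equilibria for flat fading and shows that the bounds are sharp. Sec. IX evaluates the formulas and Sec. X concludes. Longer proofs are in the Appendix.

## II. Related Work

The bits-per-joule game is due to Goodman and Mandayam [3]. Meshkati, Poor, Schwartz and Mandayam [4] solved it for linear receivers in large systems, using the results of Tse and Hanly [2]. The paper [1] treats multipath channels and non-linear receivers.

With an assigned decoding order, SIC is known to help. Lasaulce, Hayel, El Azouzi and Debbah [5] show that every user then prefers SIC to single-user decoding. Power profiles that give equal SINR at all stages go back to Viterbi [6]; see Buzzi and Poor [7] for MMSE-SIC. Such a profile reappears in Theorem 3, where it is produced by competition and cancellation stops at a random stage.

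When the order depends on the powers, Choi [8] finds mixed equilibria of a collision model with two power levels. The mean-field game in [9] has adaptive rates and priced power, and reports a welfare gain from SIC. With rate as the utility, Lai and El Gamal [10] obtain an efficient equilibrium. Dinitz and Parter [11] construct networks in which improved technology, including cancellation, worsens equilibria. We know of no earlier throughput bound for the bits-per-joule game that covers joint decoding and all correlated equilibria.

Our description of the optimum receiver is the maximum decodable subset of Motahari and Khandani [12]. The principle that independent noise leaves few players pivotal, and so causes free riding, comes from economics [13], [14]. The proof of Proposition 1 uses Lindeberg's replacement method.

## III. Notations and Probabilistic Tools

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $a(T)=\sum_{k\in T}a_k$ for a vector $a$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We use four standard results.

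**Fact 1** (Gaussian concentration [15]). Let $W$ have independent $\mathcal{CN}(0,1/N)$ entries, and let $G$ be $\lambda$-Lipschitz for $\|\cdot\|_F$. Then $G(W)$ exceeds its mean by more than $\lambda t$ with probability at most $e^{-Nt^2}$. The same bound holds for the probability that $W$ is at distance more than $t$ from a given set of probability at least $1/2$.

**Fact 2** (symmetrization and contraction [15]). Let $\xi_1,\dots,\xi_K$ be independent, let $\mathcal T\subset\mathbb R^K$ be bounded, and let $g_k(\xi,\cdot)$ be $\lambda_k(\xi)$-Lipschitz, all terms below being integrable. With independent uniform signs $\sigma_k$,
$$\mathbb E\sup_{t\in\mathcal T}\sum_k\big(g_k(\xi_k,t_k)-\mathbb Eg_k(\xi_k,t_k)\big)\le2\,\mathbb E\sup_{t\in\mathcal T}\sum_k\sigma_k\lambda_k(\xi_k)t_k .$$

**Fact 3** (Glicksberg [16]). A game with finitely many players, compact metric action sets and continuous payoffs has a mixed Nash equilibrium.

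**Fact 4** (key renewal theorem [17]). Let $\pi$ be a probability density on $[0,\infty)$ with mean $\mu$. Let $g\ge0$ be bounded, non-increasing and integrable on $[0,\infty)$. Then $\sum_{j\ge0}(\pi^{*j}*g)(y)\to\mu^{-1}\int g$ as $y\to\infty$.

## IV. Model

Fix positive constants $\alpha_0,L,Q,\beta_-,\beta_+$. The letter $C$ denotes a constant, and $\Lambda$ a factor of size $N^{o(1)}$. Both depend only on these five constants and may change from line to line.

### A. Channel

There are $K\le\alpha_0N$ users. The codes $w_k$ are independent $\mathcal{CN}(0,I/N)$ vectors, independent of the channels. The channel of user $k$ is an $N\times N$ matrix $H_k$ with energy $E_k=\frac1N\operatorname{tr}H_kH_k^H>0$. We assume only that
$$\Sigma_k=H_kH_k^H/E_k\quad\text{satisfies}\quad\|\Sigma_k\|\le L .$$
By the Cauchy–Schwarz inequality, this holds for every channel with at most $L$ chip-spaced paths and a cyclic prefix. Flat fading corresponds to scalar $H_k$, and gives $\Sigma_k=I$.

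User $k$ chooses a transmit power $P_k$, or equivalently a nominal received power $q_k=P_kE_k\in[0,Q]$. The received vector is
$$\mathbf y=\sum_k\sqrt{x_k}\,z_k\mathsf s_k+\mathbf n,\qquad z_k=\frac{H_kw_k}{\sqrt{E_k}},\qquad x_k=q_ke^{\delta\xi_k}.\tag{1}$$
The noise $\mathbf n$ is $\mathcal{CN}(0,I)$, and $0<\delta\le1$. The $\xi_k$ are independent standard Gaussian power control errors, constant over a packet and unknown to the users.

We write $\omega$ for the collection of channels, codes, arbitrator signals and private randomizations. It is independent of $\xi$.

The symbols $\mathsf s_k$ come from unit-power Gaussian codebooks of rate $R_k=\log(1+\beta_k)$, with $\beta_k\in[\beta_-,\beta_+]$. The *effective bandwidth* of user $k$ is $b_k=\beta_k/(1+\beta_k)$.

### B. Receivers

For a set $U$ of uncancelled users, put $A_U=I+\sum_{j\in U}x_jz_jz_j^H$ and $f(U)=\log\det A_U$. Define
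$$\eta_k(U)=z_k^HA_{U\setminus\{k\}}^{-1}z_k,\qquad\bar\eta_k(U)=\frac1N\operatorname{tr}\Sigma_kA_U^{-1},\qquad\rho_k(U)=\frac{x_k\eta_k(U)}{\beta_k}.\tag{2}$$
Thus $\rho_k$ is the MMSE SINR divided by its target. A set $S$ with complement $U$ is *decodable* if
$$R(T)\le f(U\cup T)-f(U)\quad\text{for all }T\subset S.\tag{3}$$
This is the capacity region of $S$ with $U$ treated as noise.

**Definition 1.** A *best-effort receiver* is a measurable rule that delivers a decodable set $S=S(\omega,x)$ such that $\rho_k(U)<1$ for every $k\in U=[K]\setminus S$.

If $S$ is decodable and $\rho_k(U)\ge1$ for some $k\in U$, then $S\cup\{k\}$ is decodable, by submodularity of $f$. Hence the following receivers are best-effort:

- MMSE-SIC, continued until no remaining user reaches its target;
- any group decoder followed by this procedure;
- the optimum receiver, which delivers the maximum decodable set [12].

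A SIC receiver that gives each user a single attempt at an assigned rank is not best-effort.

From now on $U$ is the undecoded set unless stated otherwise, and we omit it from (2). Taking $T=\{k\}$ in (3), every best-effort receiver satisfies
$$k\in S\iff\rho_k\ge1.\tag{4}$$

## V. Uniform SINR Estimates

The usual large-system formulas require the powers and the set of interferers to be independent of the codes. Here both may depend on the codes, so we need uniform versions.

**Proposition 1.** There are $\epsilon=N^{-1/2+o(1)}$ and an event of probability at least $1-Ce^{-N}$, determined by the channels and codes, on which the following holds for all $x\in[0,X]^K$, where $X=(1+Q)e^{5\sqrt{\log N}}$.

(a) For every $U\subset[K]$,
$$\frac1N\sum_k|\eta_k(U)-\bar\eta_k(U)|^2\le\epsilon^2.\tag{5}$$

(b) For every decodable set $S$ with complement $U$, and every $T\subset S$,
$$\frac{b(T)}N\le\log\Big(1+\frac1N\sum_{k\in T}b_k\rho_k(U)\Big)+\epsilon.\tag{6}$$

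*Proof:* See Appendix A. ∎

Let $\mathcal G$ be the intersection of this event with $\{\max_k|\xi_k|\le5\sqrt{\log N}\}$. On $\mathcal G$ we have $x\in[0,X]^K$, and $\mathbb P(\mathcal G^c)\le CN^{-11}$.

Inequality (6) prevents decoded users from crowding at the threshold. For $s>0$, take $T=\{k\in S:\rho_k\le1+s\}$ and $m=b(T)/N$. On $\mathcal G$,
$$\frac1N\sum_{k\in S}b_k(1+s-\rho_k)_+\le(1+s)m+1-e^{m-\epsilon}\le\frac{s^2}2+(1+s)\epsilon.\tag{7}$$
The last step maximizes over $m$ and uses $(1+s)\log(1+s)-s\le s^2/2$. Applying (7) with $2s$ gives, for a best-effort receiver,
$$\frac1N\#\{k:1\le\rho_k\le1+s\}\le C\Big(s+\frac\epsilon s\Big).\tag{8}$$

The next lemma replaces the non-atomic assumption. In averages over the users, each error $\xi_k$ may be integrated as if it had no effect on the interference.

**Lemma 1.** Let the functions $\psi_k(\xi,\rho)$, which may depend on $\omega$, vanish at $\rho=0$ and be $\lambda(1+|\xi|)$-Lipschitz in $\rho\ge0$. Suppose that for some $m\ge0$ and a standard Gaussian $\xi$, we have $\mathbb E_\xi\,\psi_k(\xi,ce^{\delta\xi})\le m$ for all $c\ge0$. Then, for any powers $q(\omega)$ and any random set $U$,
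$$\frac1N\,\mathbb E\sum_k\psi_k(\xi_k,\rho_k(U))\le\alpha_0m+\Lambda\lambda N^{-1/2}.$$

*Proof:* See Appendix B. ∎

## VI. Games and Equilibria

User $k$ observes a $\sigma$-field $\mathcal F_k\subset\sigma(\omega)$ that determines at least $E_k$. It chooses an $\mathcal F_k$-measurable $q_k$. Its utility is the throughput to power ratio
$$u_k=\frac{R_k\,\mathbf 1\{k\in S\}}{P_k},$$
with $u_k=0$ if $P_k=0$.

**Definition 2.** A profile is an *equilibrium* if no user can increase $\mathbb E[u_k\mid\mathcal F_k]$ with positive probability by changing its own power.

This includes pure and mixed Nash equilibria, under local or complete knowledge of channels and codes. It also includes correlated equilibria with public or private signals.

We measure the carried load, the spectral efficiency and the received signal to noise ratio per chip by
$$\Theta=\frac{\mathbb E\,b(S)}N,\qquad\mathcal C=\frac{\mathbb E\,R(S)}N,\qquad\mathrm{SNR}=\frac1N\,\mathbb E\sum_kx_k.\tag{9}$$
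Note that $\Theta\le\mathcal C\le(1+\beta_+)\Theta$. The linear MMSE filter always has $\Theta<1$ [2].

**Lemma 2.** In an equilibrium, for every $\mathcal F_k$-measurable $\phi_k\in[0,1]$,
$$\mathbb E[\phi_k\mathbf 1\{k\in S\}]\le\delta^{-1}\,\mathbb E[\phi_k\xi_k\mathbf 1\{k\in S\}].\tag{10}$$

*Proof:* Replacing $q_k$ by $q_ke^{-t\delta}$ has the same effect on $x$ as shifting $\xi_k$ by $-t$. Multiply the equilibrium inequality for this deviation by $\phi_kP_k/R_k$ and take expectations. For $t\ge0$, this gives
$$\mathbb E[\phi_k\mathbf 1\{k\in S\}]\ge e^{t\delta}\,\mathbb E[\phi_k\mathbf 1\{k\in S\}e^{-t\xi_k-t^2/2}].$$
Equality holds at $t=0$. Differentiating there gives (10). ∎

## VII. Throughput in Equilibrium

Put $\Delta=N^{-1/8}\delta^{-1/2}$. If $\delta\ge N^{-c}$ with $c<1/4$, then $\Lambda\Delta\to0$. In particular, this holds for any fixed $\delta$.

### A. Frequency Selective Fading

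**Theorem 1.** In the model of Sec. IV, for every best-effort receiver and every equilibrium,
$$\Theta\le1+\Lambda\Delta.\tag{11}$$

*Proof:* See Appendix C. ∎

Thus, when $\Lambda\Delta\to0$ and the targets are equal, at most $(1+1/\beta+o(1))N$ users are decoded on average. The leading term does not depend on the offered load, the power cap or the number of paths.

Some uncertainty is necessary. Suppose that $\delta=0$, that the users know $\omega$, and that the receiver is optimum. Take admissible powers for which $[K]$ is decodable and $f([K])=R([K])$. Let user $k$ lower its power, changing $f$ to $f'$. A decodable set $S\ni k$ with complement $U$ would satisfy
$$R(S)\le f'([K])-f(U)<R([K])-R(U)=R(S),$$
which is impossible. These powers therefore form an equilibrium, whatever the load. The allocation for the optimum filter in [1] likewise makes the sum-rate constraint tight. By Theorem 1, the throughput of such equilibria above the linear limit does not survive small errors.

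The utility also matters. If $P_k$ is replaced by $P_k+P_c$ in its denominator, to account for circuit power, the same proof gives (11) with each decoded user weighted by $P_k/(P_k+P_c)$.

### B. Flat Fading

**Theorem 2.** If in addition $\Sigma_k=I$ for all $k$, then for every best-effort receiver and every equilibrium,
$$\Theta\le\frac{\mathrm{SNR}}{1+\mathrm{SNR}}+C\sqrt\delta+\Lambda\Delta.\tag{12}$$

*Proof:* See Appendix D. ∎

For low rates, $\mathcal C$ is close to $\Theta$. The leading term in (12) is then the spectral efficiency obtained by treating all interference as noise.

## VIII. Power Allocation in the Nash Equilibrium

Throughout this section we make the following assumptions.

**(N)** The fading is flat, $\beta_k=\beta$, $b_k=b$ and $K/N\to\alpha>0$. The users choose the $q_k$ independently of each other and of the codes. The receiver depends only on the codes and on $x$. Finally, $\delta\to0$ and $\delta^2\log N\to\infty$.

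The factor $R_kE_k$ does not affect best responses. We therefore study mixed Nash equilibria of the game on $[0,Q]^K$ with payoffs $v_k=\mathbb E[\mathbf 1\{k\text{ is delivered}\}/q_k]$. For receivers that are not best-effort, $\Theta$ counts the delivered users.

### A. Linear MMSE Filter

The equilibrium of [4] and [1] persists in our model.

**Proposition 2.** Assume (N), $\alpha b<1$ and $Q>\beta/(1-\alpha b)$. Let user $k$ be delivered exactly when $\rho_k([K])\ge1$. Nash equilibria exist. Along every sequence of them, $\Theta\to\alpha b$, and $v_k\to(1-\alpha b)/\beta$ uniformly in $k$.

*Proof:* See Appendix F. ∎

Letting $\alpha b\uparrow1$, the linear filter approaches the bound of Theorem 1 for every $\beta$.

### B. Best-Effort Receivers

Define the continuous increasing function $n$ on $[\beta,\infty)$ by $n(\beta)=0$ and
$$\frac\beta y+\int_\beta^y\frac{\beta q}{y+\beta q}\,dn(q)=1,\qquad y\ge\beta.\tag{13}$$
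If $n(y)$ users per chip have power below $y$, then (13) says that each user just reaches its target once all stronger users are cancelled.

Integration by parts turns (13) into a renewal equation for $\tilde n(t)=n(\beta e^t)$:
$$\tilde n(t)=\frac{1-e^{-t}}b+\int_0^t\tilde n(t-u)\pi(u)\,du,\qquad\pi(u)=\frac{\beta e^{-u}}{b(1+\beta e^{-u})^2}.\tag{14}$$
This linear Volterra equation has a unique continuous solution. Its derivative is $\tilde n'=b^{-1}\sum_{j\ge0}\pi^{*j}*e^{-(\cdot)}>0$. The kernel $\pi$ is a probability density with mean $\log(1+\beta)/b$, so Fact 4 gives $\tilde n'(t)\to1/\log(1+\beta)$. In particular, there is a unique $\bar q$ with $n(\bar q)=\alpha$.

**Theorem 3.** Assume (N) and $Q>\bar q$, and take any sequence of best-effort receivers. There is a sequence of Nash equilibria, defined for all large $N$, with $\liminf\Theta>0$. Along every such sequence:

1. The measure with mass $1/N$ at each $q_k$ converges weakly, in probability, to $dn$ on $[\beta,\bar q]$.
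2. $|S|/N$ converges in law to $\alpha-n(\max(\beta,V\bar q))$, where $V$ is uniform on $[0,1]$.
3. $\frac1K\sum_k|v_k-1/\bar q|\to0$.

*Proof:* See Appendix G. ∎

The limit is the same for SIC and for the optimum receiver. The number of decoded users per chip remains random as $N\to\infty$.

Let $\theta=\lim\mathbb E|S|/N=\bar q^{-1}\int_\beta^{\bar q}q\,dn(q)$. The limiting SNR is $\theta\bar q$, and (13) at $y=\bar q$ gives
$$b\theta<1-\frac\beta{\bar q}<\beta\theta.\tag{15}$$
These formulas have three consequences.

*Sharpness.* The right inequality in (15) and Theorem 2 give, in the limit,
$$\frac1{1+\beta}\cdot\frac{\mathrm{SNR}}{1+\mathrm{SNR}}\le\Theta\le\frac{\mathrm{SNR}}{1+\mathrm{SNR}}.$$
Every positive SNR is obtained for some $\alpha$. Hence, when $\beta\to0$ after $N\to\infty$, the largest equilibrium spectral efficiency of best-effort receivers is exactly $\mathrm{SNR}/(1+\mathrm{SNR})$. It follows that the constant $1$ in Theorem 1 cannot be lowered within this class of receivers.

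*Energy.* The left inequality says that $1/\bar q<(1-b\theta)/\beta$. By Proposition 2, a linear MMSE system with load $\theta$ carries the same traffic with a strictly higher payoff per user.

*Saturation.* With $t=\log(\bar q/\beta)$, we have $\theta=\int_0^te^{u-t}\tilde n'(u)\,du$. This tends to $1/\log(1+\beta)$ as $\alpha\to\infty$. For every $\beta$, the spectral efficiency of these equilibria therefore tends to one nat per chip as the load grows.

### C. Receivers that Discard Packets

The base station can escape Theorem 1 by giving up best effort.

**Proposition 3.** Assume (N), and let $c>1$ satisfy $c\bar q<Q$. Put $t_k=c\,n^{-1}(\alpha k/K)$. Let the base station run any best-effort decoder, but deliver a decoded packet $k$ only if $x_k\ge t_k$. For large $N$ there are Nash equilibria in which every user is delivered with probability $1-o(1)$.

*Proof:* See Appendix H. ∎

Here $\Theta\to\alpha b$, which can be arbitrarily large. An assigned decoding order has a similar effect, since it denies a later attempt to a user who lowers its power.

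## IX. Numerical Illustration

The following values are evaluations of the limiting formulas, not simulations. Let $\beta\to0$ with the offered traffic $a=\alpha\beta$ fixed. Then $\pi(u)\to e^{-u}$ uniformly, and (14) gives $b\tilde n(t)\to t$. Hence $\bar q/\beta\to e^a$, and (15) gives $\mathrm{SNR}\to e^a-1$ and $\mathcal C\to1-e^{-a}$.

| SNR | Offered traffic, $\log(1+\mathrm{SNR})$ | Carried traffic, $\mathcal C$ | Probability that almost all users are decoded |
|---|---|---|---|
| 0 dB | 0.69 | 0.50 | 0.50 |
| 10 dB | 2.40 | 0.91 | 0.09 |
| 20 dB | 4.62 | 0.99 | 0.01 |

Traffic is in nats per chip. The users spend exactly the received power that Shannon's formula requires for the offered traffic, yet less than one nat per chip gets through on average.

## X. Conclusion

In large randomly spread systems with small independent power control errors, best-effort decoding does not take bits-per-joule maximizers beyond the user capacity of the linear MMSE filter. Neither joint decoding nor an arbitrator changes this. For flat fading and equal rates, a commitment to discard under-powered packets removes the limit. We have not determined the smallest error level at which the bound holds, nor classified equilibria with vanishing throughput.

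## Appendix

### A. Proof of Proposition 1

Condition on the channels and take $N$ large. Let $W$ and $Z$ have columns $w_k$ and $z_k$. The map $W\mapsto Z$ is $\sqrt L$-Lipschitz for $\|\cdot\|_F$.

For unit vectors $u,v$, the variable $u^HZv$ is complex Gaussian with variance at most $L/N$. A union bound over $1/4$-nets shows that $\mathcal W=\{\|Z\|\le C\}$ has probability at least $1-e^{-N}$.

On $\mathcal W$, changing each $x_k$ by at most $N^{-2}$ changes every $A_U$ by $O(N^{-2})$ in norm. This changes $\eta_k$ and $\bar\eta_k$ by $O(N^{-2})$, and the log-determinants below by $O(1/N)$. It is thus enough to bound the functions $\Psi$ and $G$ below on a grid of at most $N^{3K}$ vectors $x$, and for at most $3^K$ disjoint pairs $(U,T)$. Each bound will fail on $\mathcal W$ with probability at most $e^{-N\log^2N}$, so a union bound applies.

*(a)* We may take $U=[K]$, since other sets are obtained by setting coordinates of $x$ to zero. Write $A=A_{[K]}$, $A_{-k}=A_{[K]\setminus\{k\}}$ and $\Psi=(\sum_k|\eta_k-\bar\eta_k|^2)^{1/2}$.

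Given the other codes, $\eta_k$ has mean $\frac1N\operatorname{tr}\Sigma_kA_{-k}^{-1}$ and variance at most $L^2/N$. This mean is within $L/N$ of $\bar\eta_k$, because $A_{-k}^{-1}-A^{-1}$ has rank and norm at most one. Therefore, for any fixed $x\ge0$,
$$\mathbb E|\eta_k-\bar\eta_k|^2\le C/N.\tag{16}$$
So $\mathcal W\cap\{\Psi\le C\}$ has probability at least $1/2$.

Next, $\Psi$ is $\Lambda$-Lipschitz on $\mathcal W$. For two points of $\mathcal W$,
$$\|A^{-1}-A'^{-1}\|_F\le\|A-A'\|_F\le CX\|Z-Z'\|_F.$$
This controls the vector $\bar\eta$, since $|\bar\eta_k-\bar\eta_k'|\le\sqrt{L/N}\,\|A^{-1}-A'^{-1}\|_F$. It also shows that the diagonal $d$ of $Z^HA^{-1}Z$ is $\Lambda$-Lipschitz in Euclidean norm. Finally, $d_k=\eta_k/(1+x_k\eta_k)$, so
$$|\eta_k-\eta_k'|=(1+x_k\eta_k)(1+x_k\eta'_k)|d_k-d'_k|\le CX^2|d_k-d'_k|.$$

Fact 1 with $t=\log N$ now gives $\Psi\le\Lambda$ on $\mathcal W$, with the required failure probability.

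*(b)* Put $\Gamma_k=x_k\Sigma_k/(N(1+\beta_k))$. For fixed disjoint sets $U,T$, let
$$G=f(U\cup T)-\log\det\Big(A_U+\sum_{k\in T}\Gamma_k\Big).$$
To bound $\mathbb EG$, replace the terms $x_kz_kz_k^H$, $k\in T$, by $\Gamma_k$ one at a time. At step $k$, the rest of the matrix is some $M\succeq I$ independent of $z_k$. With $a=\frac{x_k}N\operatorname{tr}\Sigma_kM^{-1}$, concavity of the logarithm gives
$$\mathbb E\Big[\log\frac{\det(M+x_kz_kz_k^H)}{\det M}\,\Big|\,M\Big]\le\log(1+a)\le R_k-b_k+\frac a{1+\beta_k}.$$
On the other hand, $\log(1+u)\ge u-u^2/2$ for $u\ge0$ gives
$$\log\frac{\det(M+\Gamma_k)}{\det M}\ge\frac a{1+\beta_k}-\frac{LX^2}{2N}.$$
Summing, $\mathbb EG\le R(T)-b(T)+CX^2$.

For $M\succeq I$, the gradient of $Y\mapsto\log\det(M+YY^H)$ is $2(M+YY^H)^{-1}Y$. It has norm at most $2$ and rank at most $N$. So $G$ is $4\sqrt{LXN}$-Lipschitz in $W$. By Fact 1 with $t=\log N$ and the union bound,
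$$G\le R(T)-b(T)+\Lambda\sqrt N\quad\text{for all }x,U,T.$$

The arithmetic–geometric mean inequality gives
$$\log\det\Big(A_U+\sum_{k\in T}\Gamma_k\Big)-f(U)\le N\log\Big(1+\frac1N\sum_{k\in T}\frac{x_k\bar\eta_k(U)}{1+\beta_k}\Big).$$
Add the last two inequalities and use (3). The terms $R(T)$ cancel. By (a), replacing $\bar\eta_k$ by $\eta_k$ costs at most $\Lambda\sqrt N$. Since $x_k\eta_k/(1+\beta_k)=b_k\rho_k$, this is (6). ∎

### B. Proof of Lemma 1

First replace $\rho_k$ by $x_k\bar\eta_k/\beta_k$. On $\mathcal G$, (5) bounds the change in the average by $\Lambda\lambda N^{-1/2}$. Off $\mathcal G$, use $|\eta_k-\bar\eta_k|\le\|z_k\|^2+1$ and Cauchy–Schwarz. The contribution to the expectation is at most $C\lambda N^{-5}$.

Since $0\preceq A_U^{-1}\preceq I$, the new sum is at most
$$\sup_{0\preceq B\preceq I}\ \sum_k\psi_k\Big(\xi_k,\frac{q_ke^{\delta\xi_k}}{\beta_k}\cdot\frac{\operatorname{tr}\Sigma_kB}N\Big).$$
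Condition on $\omega$. For fixed $B$, the terms are independent, with means at most $m$. Apply Fact 2 with $\lambda_k=\lambda(1+|\xi_k|)x_k/\beta_k$. As $\|B\|_F\le\sqrt N$ and $\|\Sigma_k\|_F^2\le LN$, the expected supremum is at most
$$Km+\frac2{\sqrt N}\,\mathbb E\Big\|\sum_k\sigma_k\lambda_k\Sigma_k\Big\|_F\le Km+2\Big(L\sum_k\mathbb E\lambda_k^2\Big)^{1/2}\le Km+C\lambda\sqrt N .$$
Divide by $N$. ∎

### C. Proof of Theorem 1

Since $\Theta\le\alpha_0$, we may assume $\Delta\le1/4$. Put $r=N^{-1/4}$ and $s=\sqrt{r\delta}$, so that $r/s=s/\delta=\Delta$. Both $1/s$ and $1/\delta$ are at most $N^{1/4}$. The event $\mathcal G^c$ therefore contributes $O(N^{-4})$ to the expectations here and in Appendix D.

Let $\kappa$ be the triangular probability density on $[1,1+s]$ with its peak, of height $2/s$, at $1+r$. Put
$$\chi(\rho)=\int_0^\rho\kappa,\qquad g(\rho)=\rho\,\kappa(\rho).$$
The function $g$ vanishes below $1$, and $g(\rho)\le\frac{2(1+s)}{s(s-r)}(1+s-\rho)_+$. By (4) and (7), on $\mathcal G$,
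$$\frac1N\sum_kb_kg(\rho_k)\le\frac{(1+s)(1+4\epsilon/s^2)}{1-r/s}\le1+\Lambda\Delta.\tag{17}$$

Let $\phi_k\in[0,1]$ be $\mathcal F_k$-measurable. By (4), $\mathbf 1\{k\in S\}$ differs from $\chi(\rho_k)$ only when $1\le\rho_k\le1+s$. By (8), on $\mathcal G$,
$$\frac1{N\delta}\sum_k|\xi_k|\,\big|\mathbf 1\{k\in S\}-\chi(\rho_k)\big|\le\frac\Lambda\delta\Big(s+\frac\epsilon s\Big)\le\Lambda\Delta.\tag{18}$$

Now take $\psi_k(\xi,\rho)=b_k\phi_k\big(\xi\chi(\rho)/\delta-g(\rho)\big)$. Gaussian integration by parts gives
$$\mathbb E[\xi\chi(ce^{\delta\xi})]=\delta\,\mathbb E\,g(ce^{\delta\xi}).$$
So Lemma 1 applies with $m=0$ and $\lambda=6/(rs)$, and $\lambda N^{-1/2}=6\Delta$. Combining (10), (18) and Lemma 1,
$$\frac1N\,\mathbb E\sum_{k\in S}b_k\phi_k\le\frac1{N\delta}\,\mathbb E\sum_{k\in S}b_k\phi_k\xi_k\le\frac1N\,\mathbb E\sum_kb_k\phi_kg(\rho_k)+\Lambda\Delta.\tag{19}$$
Take $\phi_k=1$ and apply (17). ∎

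### D. Proof of Theorem 2

Keep the notation of Appendix C, again with $\Delta\le1/4$. All the $\bar\eta_k$ now equal $\bar\eta=\frac1N\operatorname{tr}A_U^{-1}\le1$. Choose $\phi_k=(1-\beta_k/q_k)_+$, with $\phi_k=0$ if $q_k=0$. By (19),
$$\Theta\le\frac1N\,\mathbb E\sum_{k\in S}b_k\big(\phi_kg(\rho_k)+1-\phi_k\big)+\Lambda\Delta.\tag{20}$$

*Step 1: replacing the weights.* For $k\in S$ we have $\beta_k/q_k=e^{\delta\xi_k}\eta_k/\rho_k$ and $\rho_k\ge1$. The map $u\mapsto(1-e^u)_+$ is 1-Lipschitz, so
$$|\phi_k-(1-\bar\eta/\rho_k)|\le\delta|\xi_k|+|\eta_k-\bar\eta|.$$
Replace $\phi_k$ by $1-\bar\eta/\rho_k$ in (20). Since $g\le4/s$, the terms $|\eta_k-\bar\eta|$ cost at most $C\epsilon/s\le\Lambda\Delta$.

The terms $\delta|\xi_k|$ cost at most $C\delta+\frac\delta N\mathbb E\sum_kb_k|\xi_k|g(\rho_k)$. Write $|\xi|\le M+(|\xi|-M)_+$ with $M=\delta^{-1/2}$. The first part is handled by (17). For the second,
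$$\mathbb E\big[(|\xi|-M)_+\,g(ce^{\delta\xi})\big]\le e^{-M^2/2}\int g(ce^{\delta u})\,du\le\frac{e^{-1/(2\delta)}}\delta\le1,$$
so Lemma 1 applies with $m=1$ and $\lambda=6/(rs)$. The total cost is at most $C\sqrt\delta+\Lambda\Delta$.

On the support of $g$ we have $1-\bar\eta/\rho\le1-\bar\eta+s$. Using (17) again,
$$\Theta\le\mathbb E\Big[1-\bar\eta+\frac{\bar\eta}N\sum_{k\in S}\frac{b_k}{\rho_k}\Big]+C\sqrt\delta+\Lambda\Delta.\tag{21}$$

*Step 2: the sum of reciprocals.* Work on $\mathcal G$. Arrange the values $\rho_k$, $k\in S$, into a non-decreasing step function $\rho(t)$ on $[0,m]$, with steps of length $b_k/N$. Put $J(t)=1+\int_0^t\rho$ and $\gamma(t)=e^{t-\epsilon}$.

By (6), $J\ge\gamma$ at the ends of the steps. Since $J$ is linear on each step and $\gamma$ is convex, this holds everywhere. Hence $\int_0^t(\gamma-\rho)\le1-e^{-\epsilon}\le\epsilon$ for all $t$.

The function $\rho^{-2}$ is non-increasing with values in $[0,1]$, so summation by parts gives $\int_0^m(\gamma-\rho)\rho^{-2}\le\epsilon$. By convexity, $1/\rho\le1/\gamma+(\gamma-\rho)/\rho^2$. Therefore
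$$\frac1N\sum_{k\in S}\frac{b_k}{\rho_k}\le e^\epsilon-e^{\epsilon-m}+\epsilon\le1-\frac1{J(m)}+C\epsilon.$$
The bracket in (21) is thus at most $1-\bar\eta/J(m)+C\epsilon$.

*Step 3: the received power.* Apply (5) to $U$, and also to the empty set, for which $\eta_k=\|z_k\|^2$ and $\bar\eta_k=1$. This gives
$$J(m)\le1+\frac{\bar\eta}N\sum_{k\in S}x_k+\Lambda\epsilon,\qquad\frac1{\bar\eta}\le\frac{\operatorname{tr}A_U}N\le1+\frac1N\sum_{k\in U}x_k+\Lambda\epsilon\le\Lambda.$$
So $J(m)/\bar\eta\le1+\frac1N\sum_kx_k+\Lambda\epsilon$. Insert this in (21) and apply Jensen's inequality to $u\mapsto u/(1+u)$. ∎

### E. Limits of Independent Strategies

Assume (N). Decoding user $k$ requires $q_ke^{\delta\xi_k}\|w_k\|^2\ge\beta$. By Markov's inequality for the square, this has probability at most $Cq_k^2$. Hence
$$\text{the payoff of a power }q\text{ is at most }Cq.\tag{22}$$

Take any sequence of mixed profiles. Pass to a subsequence along which $\frac1N\sum_k\mathrm{Law}(q_k)$ converges to a measure $\nu$ of mass $\alpha$ on $[0,Q]$. By independence, the measure with mass $1/N$ at each $q_k$ converges to $\nu$ in probability. Let $\tau_\nu$ be the unique positive solution $y$ of $\beta/y+\int\frac{\beta q}{y+\beta q}d\nu(q)=1$, and define
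$$h(y)=\frac\beta y+\int_{[0,y]}\frac{\beta q}{y+\beta q}\,d\nu(q).$$

**Lemma 3.**

(a) $\eta_k([K])\to\beta/\tau_\nu$ in probability, uniformly in $k$.

(b) For best-effort receivers, $\tau_N=\beta/\bar\eta(U)$ converges in law along a further subsequence, to some $\tau\ge\beta$. For continuous $\phi$, the sum $\frac1N\sum_{k\in S}\phi(q_k)$ converges in law to $\int_{q>\tau}\phi\,d\nu$, and the expectations converge. Almost surely,
$$h(\tau)=1\qquad\text{and}\qquad\nu\big((\tau,(1+s)\tau)\big)\le Cs\quad\text{for all }s>0.\tag{23}$$

*Proof:* For any random set $U$, we have $\beta\le\tau_N\le\frac\beta N\operatorname{tr}A_{[K]}$, so $\tau_N$ is tight. By (5) and $\delta\to0$, the sum $\frac1N\sum_k|\rho_k-q_k/\tau_N|$ tends to zero in probability. Along a subsequence, $\tau_N$ and the measure with mass $1/N$ at each $(q_k,\rho_k)$ therefore converge jointly in law. The limits are $\tau$ and the image of $\nu$ under $q\mapsto(q,q/\tau)$.

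The identity $\operatorname{tr}(A_U^{-1}A_U)=N$ reads
$$\frac\beta{\tau_N}+\frac1N\sum_{k\in U}\frac{\beta\rho_k}{1+\beta\rho_k}=1.\tag{24}$$
For $U=[K]$, this forces $\tau=\tau_\nu$. Since $x$ is independent of the codes, (16) then gives (a), which is the formula of [2].

For (b), use (4) and (8) to replace $\mathbf 1\{k\in S\}$ by a continuous function of $\rho_k$ that rises from $0$ at $1$ to $1$ at $1+s$. In sums of bounded terms divided by $N$, this costs $O(s)+o(1)$ on $\mathcal G$. Let $N\to\infty$ and then $s\to0$. Sums over $S$ become integrals over $\{q>\tau\}$, and sums over $U$ become integrals over $\{q\le\tau\}$. Expectations converge by boundedness, and (24) becomes $h(\tau)=1$. The second part of (23) follows from (8) and the portmanteau theorem for the open interval $(1,1+s)$. ∎

The quantity $\eta_k([K])$ does not depend on $x_k$, and $\eta_k(U)\ge\eta_k([K])$. So (a) has the following consequence, for linear and best-effort receivers alike:
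$$\text{a fixed power in }(\tau_\nu,Q]\text{ succeeds with probability }1-o(1),\text{ uniformly in }k.\tag{25}$$

### F. Proof of Proposition 2

The payoffs are continuous, including at zero by (22), so Fact 3 gives existence. Take a subsequence of equilibria with limit $\nu$. Since $\beta/Q+\alpha b<1$, we have $\tau_\nu<Q$. By (25), every user can secure $1/\tau_\nu-o(1)$.

Fix $s>0$. Powers above $\tau_\nu+s$ earn at most $1/(\tau_\nu+s)$. Powers below $\tau_\nu-s$ earn $o(1)$ uniformly, by Lemma 3(a) and (22). So all best responses tend to $\tau_\nu$, their payoffs tend to $1/\tau_\nu$, and their success probabilities tend to one. Thus $\nu$ is concentrated at $\tau_\nu$, which gives $\tau_\nu=\beta/(1-\alpha b)$. ∎

### G. Proof of Theorem 3

To treat existence and characterization together, give the action $q=0$ a payoff $v_0\in[0,1/\bar q)$. Consider equilibria of these games, and assume that $v_0>0$ or that $\liminf\Theta>0$. Pass to a subsequence as in Lemma 3. Put
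$$F(y)=\mathbb P(\tau<y),\qquad v=\sup_{0<y\le Q}\frac{F(y)}y.$$

*Step 1: the limiting best-response condition.* Fix $y\in(0,Q]$ and a continuous $\phi\ge0$ that vanishes near $0$. Let
$$D_k=\phi(q_k)\,e^{a_k\xi_k-a_k^2/2},\qquad a_k=\delta^{-1}\log(y/q_k),$$
with $D_k=0$ if $q_k=0$. The exponential is the likelihood ratio for replacing $q_k$ by $y$. Since $q_k$ is almost surely a best response,
$$\frac1N\,\mathbb E\sum_{k\in S}\frac{\phi(q_k)}{q_k}\ge\frac1{Ny}\,\mathbb E\sum_{k\in S}D_k.\tag{26}$$
By Lemma 3(b), the left side tends to $\int\phi(q)F(q)q^{-1}d\nu$.

The $D_k$ are independent, and $\mathbb ED_k=\mathbb E\phi(q_k)$. Also $\mathbb ED_k^2\le e^{O(1/\delta^2)}=N^{o(1)}$, because $\delta^2\log N\to\infty$. Hence $\frac1N\sum_kD_k\to\int\phi\,d\nu$ in $L^2$.

Take $0<y'<y''<y$. On the event $\{\tau_N<y'\}$, each undecoded user is of one of two kinds.

- It has $x_k\le y''$. Here $\mathbb E[D_k\mathbf 1\{x_k\le y''\}]=\mathbb E\phi(q_k)\,\mathbb P(ye^{\delta\xi}\le y'')\to0$.
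- It has $|\rho_k-x_k/\tau_N|\ge y''/y'-1$. By (5), the expected number of such users is at most $N^{o(1)}$. By Cauchy–Schwarz, they contribute $o(1)$ to $\frac1N\mathbb E\sum_kD_k$.

The lower limit of the right side of (26) is therefore at least $F(y')y^{-1}\int\phi\,d\nu$. Let $y'\uparrow y$ and take the supremum over $y$. Since $F(q)\le vq$ by definition, we obtain
$$F(q)=vq\quad\text{for }\nu\text{-almost every }q>0.\tag{27}$$

Moreover, $v>0$. If $\nu((0,Q])=0$, then $h(\tau)=1$ gives $\tau=\beta<Q$. Otherwise, if $v_0>0$, every positive power in use earns at least $v_0$, and the limit of the left side of (26) gives $v\ge v_0$. In the remaining case, $b\int F\,d\nu=\lim\Theta>0$.

*Step 2: no atoms and no gaps.* Suppose that $q\in(0,Q]$ and $F(q)=vq$. For $0<y<q$, we have $F(y)\le vy<F(q)$, so $\tau$ falls in $[y,q)$ with positive probability. Thus $q>\beta$ and $q$ is in the support of $\tau$. Applying (23) to values of $\tau$ just below $q$ gives $\nu(\{q\})=0$.

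By (27), the restriction of $\nu$ to $(0,Q]$ therefore has no atoms, and its support $\mathcal Q$ lies in that of $\tau$. So $h$ is continuous, and it equals $1$ on $\mathcal Q\cup\{\beta\}$.

On any interval of zero $\nu$-measure, $h$ is strictly decreasing. Hence $\mathcal Q\cup\{\beta\}$ has no gaps: it is an interval $[\beta,q^*]$. Beyond $q^*$ we have $h<1$, so $\tau\le q^*=\tau_\nu$. The identity $h=1$ on $[\beta,q^*]$ is (13). By uniqueness, $\nu((0,y])=n(y)$ on this interval. In particular, $q^*\le\bar q<Q$.

*Step 3: all users transmit.* By (25), the equilibrium payoffs satisfy
$$\liminf_N\min_kv_k\ge1/q^*\ge1/\bar q>v_0.\tag{28}$$
Together with (22), this shows that for large $N$ no user plays in a fixed neighbourhood of $0$. Hence $\nu(\{0\})=0$ and $q^*=\bar q$, which proves claim 1.

By (27) and left continuity, $F(q)=vq$ on $(\beta,\bar q]$, so $v\le1/\bar q$. Since $F=1$ on $(\bar q,Q]$, also $v\ge1/\bar q$. Thus $\tau$ has the law of $\max(\beta,V\bar q)$, and Lemma 3(b) gives claim 2.

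The average payoff tends to $\alpha^{-1}\int F(q)q^{-1}d\nu=1/\bar q$. With (28), this gives claim 3. The limits do not depend on the subsequence, so these conclusions hold along the whole sequence. The case $v_0=0$ is the characterization in the theorem.

*Step 4: existence.* Take $v_0=1/(2\bar q)$. By (22), there is $a\in(0,Q)$ such that all powers in $(0,a)$ earn less than $v_0$. On the action set $\{0\}\cup[a,Q]$, the law of $x_k$ is continuous in $q_k$ for total variation. The payoffs are therefore continuous for every measurable receiver.

Fact 3 gives an equilibrium, which remains one on $[0,Q]$ by the choice of $a$. By Step 3, nobody plays $0$ when $N$ is large. It is then an equilibrium of the original game, and $\Theta\to b\theta>0$. ∎

### H. Proof of Proposition 3

Choose $c'\in(1,2)$ with $cc'\bar q\le Q$ and $c'-1<(c-1)\beta/Q$. First restrict user $k$ to $[t_k,c't_k]$, and take any sequence of profiles, with subsequential limit $\nu$.

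For $\beta<y<c\beta$, we have $h(y)=\beta/y<1$. For $c\beta\le y\le Q$, equation (13) at $y/c$ gives
$$h(y)\le\frac\beta y+c'\int_\beta^{y/c}\frac{\beta cq}{y+\beta cq}\,dn(q)=c'-(cc'-1)\frac\beta y<1.$$
Beyond $Q$, the function $h$ decreases. Lemma 3, applied to the underlying best-effort decoder, gives $\tau=\beta$ and $|U|/N\to0$ in probability.

Since $(I+M)^{-1}\succeq I-M$ for $M\succeq0$, Cauchy–Schwarz gives
$$\eta_k(U)\ge\|w_k\|^2-\Big(|U|\sum_{j\ne k}x_j^2|w_j^Hw_k|^4\Big)^{1/2}.$$
The sum over $j$ has expectation $O(1/N)$, so the right side tends to $1$ in probability, uniformly in $k$. As $q_k\ge c\beta$ and $\delta\to0$, every user is decoded with probability $1-o(1)$. The sequence of profiles was arbitrary, so this holds uniformly over the restricted game.

By Fact 3, the restricted game has an equilibrium. In it, user $k$ can play $c''t_k$ for any fixed $c''\in(1,c']$ and be delivered with probability $1-o(1)$. Hence $v_k\ge(1-o(1))/t_k$.

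A power above $c't_k$ earns at most $1/(c't_k)$. A power $t_ke^{-u}$ with $u>0$ earns at most
$$\frac{e^u\,\mathbb P(\delta\xi\ge u)}{t_k}\le\frac{e^{u-u^2/(2\delta^2)}}{2t_k}\le\frac{e^{\delta^2/2}}{2t_k}.$$
For large $N$, the profile is therefore an equilibrium of the unrestricted game. The delivery probability of user $k$ is at least $t_kv_k=1-o(1)$. ∎
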